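# The Limit of Local Profiling: A Sharp Floor on Remote-Peak Competition for Nonnegative Bumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy bump bias is the sum of a local profiling term and a remainder due to competing peaks. We determine how fast this remainder can decay with the signal-to-noise ratio $Q$. Consider the translates of a nonnegative template with three square-integrable derivatives, observed in white Gaussian noise on $\mathbb R^D$. On every fixed search region, both the remainder and the probability that a competitor wins are at least
$$
\exp[-(a_D+o(1))Q^2],\qquad a_D=\frac{D+2}{6D}\left(\frac{2j_1j_2}{j_1^2+j_2^2}\right)^2,
$$
where $j_1,j_2$ are the first two positive zeros of the Bessel function $J_{D/2-1}$. In every dimension an explicit template attains this rate on all sufficiently large regions. For $D=1$ it is a cubed cosine, and $a_1=9/50$.

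Modelling the competitors by an independent background-only field gives an exponent of at least $1/4$. That model is therefore wrong by an exponentially large factor for every such template. The main step is the sharp inequality
$$
\|\nabla s\|_2^2\le\frac{2j_1j_2}{j_1^2+j_2^2}\,\|s\|_2\|\Delta s\|_2
$$
for nonnegative $s\in H^2(\mathbb R^D)$. It also gives a floor on the error of the one-dimensional Davies–Gross–Vitells formula.

## 1. Introduction

A search for a bump of unknown position reports the highest peak of a matched-filter scan. When a strong signal is present, this is usually the peak that the signal produced. Its height overestimates $Q$ by about $D/(2Q)$, where $D$ counts the fitted coordinates. Dorigo [1] connects this *greedy bump bias* to the look-elsewhere effect and computes further terms of its expansion.

That expansion concerns the height $M_S$ reached by climbing from the true position, whereas the experiment reports the global maximum $M$. Reference [1] therefore writes
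$$
B_{\rm global}=B_{\rm local}+B_{\rm remote},\qquad B_{\rm remote}(Q)=\mathbb E[M-M_S].
$$
The last term is the error that remains even if the local problem is solved exactly. In [1] it is studied by simulation. Drawing the competitor from an independent background-only field works well at moderate $Q$ and less well at the largest $Q$, and the size of the discrepancy is left open.

We ask how small $B_{\rm remote}$ can be for the most favourable signal shape. A distant noise peak beats the signal at an exponential cost $Q^2/4$. Noise can also split the signal peak in two. We show that this costs at most $Q^2/(2K)$, where $K$ is the kurtosis of the template's power spectrum. A template that changes sign can have $K<2$, and splitting is then the more expensive event.

Our main result is that a nonnegative template cannot do this. We find the exact minimum of $K$ over nonnegative templates in every dimension, and we show that a minimizer attains the corresponding rate.

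Section 2 discusses earlier work, and Sec. 3 defines the model and states the result. Section 4 reduces the probabilistic problem to the kurtosis. Section 5 proves the interpolation inequality, and Sec. 6 derives the result and its consequences. Section 7 concludes. Appendix A establishes the properties of the extremal profile used in Sec. 5.

## 2. Related work

### 2.1 Competing maxima under a signal

Siegmund and Worsley [2] approximate the power of a scan by expanding the field about the true signal. The treatment of large errors as wins by independent noise peaks is traditional in time-delay estimation [3]. The decomposition studied here is that of [1, Sec. 9].

### 2.2 The critical radius under the null

The accuracy of the approximations of Davies [4] and Gross and Vitells [5] is controlled by the critical radius of the template manifold. Taylor, Takemura and Adler [6] bound the error in terms of an equivalent critical variance. For one-dimensional stationary processes, exact error asymptotics are given by Piterbarg and by Azaïs, Bardet and Wschebor [7]. The function $\psi$ of Sec. 4.2, and its reduction to the fourth spectral moment, come from this literature; see [6, 8]. These works fix the covariance and do not optimize over signal shapes.

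### 2.3 Interpolation under a sign constraint

For functions of arbitrary sign, the inequality $\|\nabla s\|^2\le\|s\|\|\Delta s\|$ is classical and its constant is sharp. The one-dimensional extremal for $s\ge0$ corresponds to the known buckling mode of a strip resting on a rigid foundation [9], and we claim no novelty for the constant $3/5$.

Our proof adds divergences to an integrand until it becomes nonnegative, as in the systematic integration by parts of Jüngel and Matthes [10]. Here the coefficients are built from the extremal itself. The factor $3D/(D+2)$ below is the spherical average that also appears in Petrunin's curvature bound for tori [11].

### 2.4 Position of the present work

To our knowledge, two things are new. The first is the sharp inequality for nonnegative functions in all dimensions $D\ge2$. The second is the exact rate of remote competition for radially decreasing bumps, together with its optimum over all nonnegative shapes.

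## 3. Shift model and the sharp floor

### 3.1 Local and global fits

A *template* is a real function $s\in H^3(\mathbb R^D)$ with $\|s\|=1$. Unmarked norms and inner products are those of $L^2$. Put
$$
s_\theta=s(\cdot-\theta),\qquad f_h(\theta)=\langle h,s_\theta\rangle,\qquad \rho=f_s .
$$
The null field $Z_0(\theta)$ is the integral of $s_\theta$ against white noise. It has $C^2$ paths by Kolmogorov's criterion. A signal at the origin gives $Z_Q=Q\rho+Z_0$.

The search region $\mathcal M$ is compact and convex, with $0$ in its interior, and $M=\max_{\mathcal M}Z_Q$. A *local fit* is any measurable choice of a point $\theta_S$ such that:

- $\theta_S$ lies in the connected component of $\{\theta\in\mathcal M:Z_Q(\theta)\ge Z_Q(0)\}$ containing $0$;
- $\theta_S$ is a stationary point of $Z_Q$ or belongs to $\partial\mathcal M$.

The uphill search of [1] is an example. We set
$$
M_S=Z_Q(\theta_S),\qquad P_{\rm remote}(Q)=\Pr(M>M_S),\qquad B_{\rm remote}(Q)=\mathbb E[M-M_S].
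$$
Throughout, $R(Q)$ denotes either $P_{\rm remote}(Q)$ or $B_{\rm remote}(Q)$.

The spectral kurtosis is
$$
K(s)=\max_{|v|=1}\frac{\|s\|^2\|\partial_v^2s\|^2}{\|\partial_vs\|^4}>1 .
$$
A linear change of coordinates preserves both $K$ and the sign of $s$. In proofs we may therefore assume that the metric $G_{ij}=\langle\partial_is,\partial_js\rangle$ is the identity.

### 3.2 The optimal exponent

Let $\phi_1,\phi_2$ be the first two radial Dirichlet eigenfunctions of the unit ball, normalized by $\phi_i'(1)=-1$. Their eigenvalues are $j_1^2$ and $j_2^2$. Define
$$
s_*=(\phi_1-\phi_2)\mathbf 1_{\{|x|<1\}},\qquad c_D=\frac{2j_1j_2}{j_1^2+j_2^2},\qquad a_D=\frac{D+2}{6D}\,c_D^2 .
$$

**Proposition 3.1 (Sharp floor).** *Let $D\ge1$.*

*(i) For every nonnegative template, every search region and every local fit,*
$$
\boxed{\ \liminf_{Q\to\infty}Q^{-2}\log R(Q)\ \ge\ -a_D .\ }
$$

*(ii) The function $s_*/\|s_*\|$ is a nonnegative template. For this template, $Q^{-2}\log R(Q)\to-a_D$ whenever $\mathcal M$ contains the ball $|\theta|<2$.*

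*(iii) We have $1/6\le a_D\le 9/50$, and $a_D\to1/6$ as $D\to\infty$.*

The first cases are as follows, with $r=|x|$.

| $D$ | $c_D$ | $a_D$ | $s_*$, up to a constant |
|---|---|---|---|
| 1 | $3/5$ | $9/50$ | $\cos^3(\pi r/2)$ |
| 2 | $\approx0.7323$ | $\approx0.1788$ | $\frac{J_0(j_1r)}{j_1J_1(j_1)}-\frac{J_0(j_2r)}{j_2J_1(j_2)}$ |
| 3 | $4/5$ | $8/45$ | $r^{-1}\sin(\pi r)(1+\cos\pi r)$ |

## 4. The rate of remote competition

We use three standard Gaussian facts [12]. Here $\|\cdot\|_\infty$ is the supremum norm on $\mathcal M$.

- **Shift inequality.** For $h\in L^2$ and $c>0$,
$$\Pr(\|Z_0-f_h\|_\infty<c)\ge e^{-\|h\|^2/2}\Pr(\|Z_0\|_\infty<c).$$
- **Large deviations.** For closed $\mathcal F\subset C^2(\mathcal M)$,
$$\limsup_{Q\to\infty} Q^{-2}\log\Pr(Z_0/Q\in\mathcal F)\le-\tfrac12\inf\{\|h\|^2:f_h\in\mathcal F\}.$$
- **Concentration.** The maximum of a continuous centered Gaussian field on $\mathcal M$, with variance at most $V$, exceeds $Q$ with probability at most $\exp[-Q^2/(2V)+O(Q)]$.

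### 4.1 Splitting the signal peak

**Proposition 4.1 (Cost of a split peak).** *For every template, search region and local fit, with $K=K(s)$,*
$$
\liminf_{Q\to\infty}Q^{-2}\log R(Q)\ge-\frac1{2K}.
$$
*If $N_u$ counts the connected components of $\{\theta\in\mathcal M:Z_0(\theta)>u\}$, then*
$$
\liminf_{u\to\infty}u^{-2}\log\Pr(N_u\ge2)\ge-\frac{K}{2(K-1)} .
$$

*Proof.* Take $G=I$ and a unit vector $v$ with $\|\partial_v^2s\|^2=K$. The partial derivatives of $s$ are linearly independent, because a nonzero polynomial cannot vanish on a set of positive measure in Fourier space. Hence there is an $h_1$ orthogonal to all derivatives of $s$ of order at most two, with $\langle h_1,\partial_v^3s\rangle=-1$. Put
$$
h=\frac{1-\alpha}{K}\,\partial_v^2s+\gamma h_1,\qquad f=f_{s+h}\in C^3 .
$$
Derivatives of $s$ whose orders have opposite parity are orthogonal. So $\nabla f(0)=0$ and $\partial_v^3f(0)=\gamma$. For $0\le\alpha<1$ and every unit vector $e$, Cauchy–Schwarz gives
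$$
\partial_e^2f(0)=-1+\frac{1-\alpha}{K}\langle\partial_v^2s,\partial_e^2s\rangle\le-\alpha,
$$
with equality at $e=v$.

Fix $\gamma>0$. When $\alpha=0$, Taylor's formula gives a point $\theta_1=tv\in\mathcal M$ with $f(\theta_1)>f(0)$. This persists for small $\alpha>0$, and then $0$ is a strict local maximum. We can thus choose a closed ball $\mathcal B$ about $0$ in the interior of $\mathcal M$, and an arbitrarily small $c>0$, such that
$$
f\le f(0)\ \text{on }\mathcal B,\qquad f\le f(0)-3c\ \text{on }\partial\mathcal B,\qquad f(\theta_1)\ge f(0)+3c .
$$

*Alternative side.* Suppose $\|Z_Q/Q-f\|_\infty<c$. Then $Z_Q<Z_Q(0)$ on $\partial\mathcal B$, so $\theta_S\in\mathcal B$ and $M-M_S>cQ$. By the shift inequality, this event has probability at least $\frac12e^{-Q^2\|h\|^2/2}$ for large $Q$. As $\alpha,\gamma\to0$, we have $\|h\|^2\to1/K$.

*Null side.* Put $\ell=f(0)-c$. If $\|\ell Z_0/u-f\|_\infty<c$, then $Z_0>u$ at $0$ and at $\theta_1$, while $Z_0<u$ on $\partial\mathcal B$. Thus $N_u\ge2$. For large $u$ this has probability at least $\frac12\exp[-u^2\|s+h\|^2/(2\ell^2)]$. Both $\|s+h\|^2$ and $\ell$ tend to $1-1/K$ as $\alpha,\gamma,c\to0$. ∎

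### 4.2 The matching upper bound

**Proposition 4.2 (Templates without high side lobes).** *Let $K_+=\max(K(s),2)$ and $U=\{\rho>1-2/K_+\}$. Suppose that $U\subset\mathcal M$ and that $0$ is the only stationary point of $\rho$ in $U$. Then, for every local fit,*
$$
\limsup_{Q\to\infty}Q^{-2}\log R(Q)\le-\frac1{2K_+}.
$$

*Proof.* Take $G=I$. Let $\Pi$ project onto the orthogonal complement of $s,\partial_1s,\dots,\partial_Ds$. For unit $v$ we have $\Pi\partial_v^2s=\partial_v^2s+s$, and this vector has squared norm at most $K-1$.

*Critical radius.* For $t\ne0$ put
$$
\psi(t)=\frac{\|\Pi s_t\|^2}{(1-\rho(t))^2}=\frac{1-\rho^2-|\nabla\rho|^2}{(1-\rho)^2}.
$$
We claim that $\psi\le K_+-1$. Taylor expansion gives $\limsup_{t\to0}\psi\le K-1$, and $\psi\to1$ at infinity. If the claim failed, $\psi$ would therefore attain a maximum larger than $K_+-1$ at some $t\ne0$.

If $\nabla\rho(t)=0$, then $\psi(t)=(1+\rho)/(1-\rho)\le K_+-1$ by hypothesis. Otherwise put $v=\nabla\rho(t)/|\nabla\rho(t)|$. The equation $\partial_v\psi(t)=0$ reads
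$$
(1-\rho)\psi=\rho+\partial_v^2\rho=\langle\Pi\partial_v^2s,\Pi s_t\rangle\le\sqrt{K-1}\,(1-\rho)\sqrt\psi .
$$
Hence $\psi(t)\le K-1$, and the claim follows.

*Small perturbations.* Let $\sin^2\vartheta=1/K_+$ with $0<\vartheta\le\pi/4$, and let $\|h\|^2<1/K_+$. The unit vector $\chi=(s+h)/\|s+h\|$ makes an angle less than $\vartheta$ with $s$.

If $f_\chi(\theta)\ge f_\chi(0)$, then the angle $\beta$ between $\chi$ and $s_\theta$ is also less than $\vartheta$. So $\rho(\theta)>\cos2\vartheta=1-2/K_+$, and $\theta$ lies in the interior of $\mathcal M$.

Suppose that such a $\theta$ is stationary for $f_\chi$. Then $\chi-\cos\beta\,s_\theta$ has norm $\sin\beta$ and is orthogonal to $s_\theta$ and its first derivatives. The claim and translation invariance give
$$
f_\chi(\theta+t)\le f_\chi(\theta)-\big(\cos\beta-\sqrt{K_+-1}\,\sin\beta\big)(1-\rho(t)).
$$
The first bracket is positive because $\beta<\vartheta$. Thus $\theta$ is the unique global maximum, and it is nondegenerate.

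*Large deviations.* Let $\mathcal O$ consist of those $F\in C^2(\mathcal M)$ for which $\{F\ge F(0)\}$ avoids $\partial\mathcal M$ and contains exactly one stationary point, which is nondegenerate. This set is open, by compactness and the inverse function theorem. If $Z_Q/Q\in\mathcal O$, then $M=M_S$.

We have shown that $\rho+f_h\in\mathcal O$ whenever $\|h\|^2<1/K_+$. The large-deviation bound now gives the assertion for $P_{\rm remote}$. Finally, $M-M_S\le2\|Z_0\|_\infty$, which has all moments. Hölder's inequality therefore gives the assertion for $B_{\rm remote}$. ∎

## 5. A sharp inequality for nonnegative functions

**Proposition 5.1 (Sharp interpolation).** *For every $D\ge1$ and every nonnegative $s\in H^2(\mathbb R^D)$,*
$$
\boxed{\ \|\nabla s\|^2\le c_D\,\|s\|\,\|\Delta s\| .\ }\tag{1}
$$
*The function $s_*$ is nonnegative and gives equality.*

*Proof.* Convolve $s\not\equiv0$ with an approximate identity obtained by rescaling $\exp(-\sqrt{1+|x|^2})$. The convolutions converge to $s$ in $H^2$. We may therefore assume that $s$ is smooth and positive, and that each of its derivatives is bounded by a constant multiple of $s$. All integrations by parts below are then justified.

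*One direction.* Let a prime denote $\partial_v$, and put $F=s''-\frac23s'^2/s$. Since $\int s''s'^2/s=\frac13\int s'^4/s^2$, we have
$$
\|F\|=\|s''\|,\qquad \langle s,F\rangle=-\tfrac53\|s'\|^2 .
$$
Hence, in every dimension,
$$
\|\partial_vs\|^2\le\tfrac35\|s\|\,\|\partial_v^2s\| .\tag{2}
$$
This proves (1) for $D=1$. In that case $s_*\propto\cos^3(\pi x/2)$, and $F$ is a multiple of $s_*$, so equality holds.

*The radial profile.* Let $D\ge2$, and put
$$
N=D-1,\qquad m=\tfrac12(j_1^2+j_2^2),\qquad \delta=\tfrac12(j_2^2-j_1^2).
$$
A dot denotes $d/dr$. On $0<r<1$ define
$$
\epsilon=\frac1r,\qquad p=-\frac{\dot s_*}{s_*},\qquad q=\dot p,\qquad b=2p-N\epsilon,
$$
$$
w=\delta\,\frac{\phi_1+\phi_2}{s_*},\qquad z=\dot w,\qquad g=\frac{\dot z-2wq}{N\epsilon^2}.
$$
The equations $(\Delta+m)(\phi_1\mp\phi_2)=\delta(\phi_1\pm\phi_2)$ become
$$
q=p^2-N\epsilon p+m-w,\qquad \dot z=bz+\delta^2-w^2 .\tag{3}
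$$
Differentiating gives $\dot q=bq+N\epsilon^2p-z$ and $\ddot z=b\dot z+(2q+N\epsilon^2-2w)z$. Hence
$$
(\dot z-2wq)^{\textstyle\cdot}=b(\dot z-2wq)+N\epsilon^2(z-2pw),
$$
which is equivalent to
$$
\dot g=(b+2\epsilon)g+z-2pw .\tag{4}
$$

Proposition A.1 shows that $s_*>0$ on $[0,1)$ and that $p$ is a diffeomorphism of $[0,1)$ onto $[0,\infty)$. It also shows that, on $(0,1)$,
$$
g>0,\qquad \kappa:=\sqrt{p^2-g}>0,\qquad 0<\dot\kappa<q .\tag{5}
$$
In particular $\dot g=2pq-2\kappa\dot\kappa>0$.

*A pointwise inequality.* Given $s$, assign to each point $x$ the radius $r(x)$ determined by $p(r)=|\nabla s|/s$. All the radial functions above are now evaluated at $r(x)$. Put $A=-z-N\epsilon g$ and
$$
V=-\frac Ap\,s\nabla s+\frac g{p^2}\big(\Delta s\,\nabla s-\nabla^2s\,\nabla s\big).
$$
The ratios $A/p$ and $g/p^2$ are even and analytic in $r$, so they are smooth functions of $\nabla s/s$. Thus $V$ is smooth and $|V|+|\operatorname{div}V|\le Cs^2$, which gives $\int\operatorname{div}V=0$. We claim that
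$$
(\Delta s+ms)^2-\delta^2s^2\ge\operatorname{div}V .\tag{6}
$$

Where $\nabla s\ne0$, write $\mathbf n=-\nabla s/|\nabla s|$, $H=\operatorname{div}\mathbf n$ and $y=\mathbf n\cdot\nabla r$. Let $\mathrm{II}$ be the second fundamental form of the level surface, and let $\nabla_T$ be the gradient along it. Since $p\,\mathbf n=-\nabla\log s$ is a gradient,
$$
\frac{\Delta s}{s}=p^2-qy-pH,\qquad \nabla_{\mathbf n}\mathbf n=\frac qp\nabla_Tr .
$$
Moreover,
$$
V=s^2\big[A\mathbf n+g(H\mathbf n-\nabla_{\mathbf n}\mathbf n)\big],\qquad \operatorname{div}(H\mathbf n-\nabla_{\mathbf n}\mathbf n)=H^2-|\mathrm{II}|^2 .
$$
The left side of (6) minus the right side, divided by $s^2$, therefore equals
$$
\mathcal Q(y,H)+\frac{\dot g\,q}{p}|\nabla_Tr|^2+g\Big(|\mathrm{II}|^2-\frac{H^2}N\Big),\tag{7}
$$
where
$$
\mathcal Q=(p^2+m-qy-pH)^2-\delta^2+2p(A+gH)-\dot Ay-AH-\dot g\,yH-\frac{N-1}{N}gH^2 .
$$
The last two terms of (7) are nonnegative, because $H$ is the trace of the $N\times N$ matrix $\mathrm{II}$.

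At $(y,H)=(1,N\epsilon)$, the first bracket in $\mathcal Q$ equals $w$, by (3). At the same point, (3), (4) and the definition of $g$ give
$$
\begin{aligned}
\mathcal Q&=\dot z-bz+w^2-\delta^2=0,\\
\partial_y\mathcal Q&=\dot z-2wq-N\epsilon^2g=0,\\
\partial_H\mathcal Q&=(b+2\epsilon)g+z-2pw-\dot g=0 .
\end{aligned}
$$
So the quadratic polynomial $\mathcal Q$ is homogeneous in $\tilde y=y-1$ and $\tilde H=H-N\epsilon$:
$$
\mathcal Q=q^2\tilde y^2+2\kappa\dot\kappa\,\tilde y\tilde H+\Big(\kappa^2+\frac gN\Big)\tilde H^2 .
$$
This is nonnegative by (5), which proves (6) on the closure of $\{\nabla s\ne0\}$. Outside that closure $s$ is locally constant and $V=0$, so (6) holds because $m>\delta$.

*Conclusion.* Integrating (6) gives
$$
\|\Delta s\|^2+j_1^2j_2^2\|s\|^2\ge(j_1^2+j_2^2)\|\nabla s\|^2 .\tag{8}
$$
Applying (8) to $s(tx)$ and optimizing over $t>0$ yields (1).

The function $s_*$ vanishes to third order on the unit sphere, so it belongs to $H^3$. Orthogonality of $\phi_1$ and $\phi_2$ gives $\|(\Delta+m)s_*\|=\delta\|s_*\|$, which is equality in (8). The arithmetic–geometric mean inequality then forces equality in (1). ∎

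## 6. The optimal template and its consequences

### 6.1 Minimum kurtosis

**Corollary 6.1.** *Every nonnegative template satisfies $K(s)\ge1/(2a_D)$, and $K(s_*)=1/(2a_D)$.*

*Proof.* Take $G=I$, so that $\|\nabla s\|^2=D$. The average of $(\omega\cdot v)^4$ over unit vectors $v$ is $3|\omega|^4/[D(D+2)]$. By Plancherel's theorem and (1),
$$
K(s)\ge\frac{3\|\Delta s\|^2}{D(D+2)}\ge\frac{3D}{(D+2)c_D^2}=\frac1{2a_D}.
$$
The first step is an equality for radial functions, and the second is an equality for dilates of $s_*$. ∎

**Corollary 6.2 (Exact rate for decreasing bumps).** *Let $s\ge0$ be a radial template, continuously differentiable, with $\dot s(r)<0$ wherever $r>0$ and $s(r)>0$. If $\mathcal M$ contains $\{\rho>1-2/K(s)\}$, then*
$$
Q^{-2}\log R(Q)\longrightarrow-\frac1{2K(s)} .
$$

*Proof.* By (2), $K\ge25/9>2$. For $t>0$, reflection in the plane $x_1=0$ gives
$$
\partial_1\rho(te_1)=\int_{x_1>0}\partial_1s(x)\,\big[s(x-te_1)-s(x+te_1)\big]\,dx .
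$$
The integrand is nonpositive. If $\rho(te_1)>0$, it is strictly negative near $te_1/2$. Thus $0$ is the only stationary point of $\rho$ in $\{\rho>0\}$, and Propositions 4.1 and 4.2 apply. ∎

*Proof of Proposition 3.1.* Part (i) follows from Proposition 4.1 and Corollary 6.1.

For (ii), Corollary 6.2 applies to $s_*$: we have $\dot s_*=-ps_*<0$ on $(0,1)$, and $\rho$ vanishes for $|\theta|\ge2$.

For (iii), inequality (2) gives $K(s_*)\ge25/9$, so $a_D\le9/50$. A Gaussian template has $K=3$, so $a_D\ge1/6$. Finally, $a_D\le(D+2)/(6D)$ because $c_D\le1$. ∎

### 6.2 Gaussian and Breit–Wigner examples

For the one-dimensional Gaussian of width $\sigma$ used in [1], we have $K=3$ and $\rho(\theta)=e^{-\theta^2/(4\sigma^2)}$. Hence
$$
B_{\rm remote}(Q)=\exp[-Q^2/6+o(Q^2)]
$$
for every search half-range $L\ge2.1\sigma$. This includes the three ranges simulated there.

The Breit–Wigner shape $1/(1+x^2)$ has $K=6$, and its exponent on large regions is $1/12$. No nonnegative template improves on the Gaussian exponent by more than $8\%$, in any dimension.

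### 6.3 The independent-background approximation

**Corollary 6.3.** *Let $s$ be a nonnegative template. Let $R^0(Q)$ denote $\Pr(M_R^0>M_S)$ or $\mathbb E(M_R^0-M_S)_+$, according to the meaning of $R$, where $M_R^0$ is a peak height of an independent null field on $\mathcal M$. Then*
$$
R^0(Q)\le R(Q)\exp\big[-(\tfrac14-a_D)Q^2+o(Q^2)\big],\qquad \tfrac14-a_D\ge\tfrac7{100}.
$$

*Proof.* Let $\widetilde Z_0$ be the independent field. Since $M_S\ge Q+Z_0(0)$,
$$
M_R^0-M_S\le\max_{\mathcal M}\,[\widetilde Z_0-Z_0(0)]-Q .
$$
The field in brackets has variance $2$, so concentration gives $R^0\le\exp[-Q^2/4+o(Q^2)]$. Now apply Proposition 3.1(i). ∎

The discrepancy noticed in [1] thus grows without bound, and no choice of nonnegative shape removes it.

### 6.4 A floor under the null

For $D=1$, the Davies–Gross–Vitells approximation to $\Pr(\max_{\mathcal M}Z_0>u)$ is the fixed-template tail probability plus the mean number of upcrossings. This sum equals $\mathbb E N_u$.

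**Corollary 6.4.** *For every nonnegative template on the line and every search interval,*
$$
\mathbb E N_u-\Pr\big(\max_{\mathcal M}Z_0>u\big)\ge\exp\big[-\tfrac{25}{32}u^2+o(u^2)\big].
$$

*Proof.* The left side equals $\mathbb E(N_u-1)_+$, which is at least $\Pr(N_u\ge2)$. Apply Proposition 4.1 with $K\ge25/9$. ∎

**Remark 6.1 (The role of positivity).** Proposition 3.1(i) fails without the sign assumption. The template $s\propto xe^{-x^2}$ has $K=5/3$ and $\rho(t)=(1-t^2)e^{-t^2/2}$. Proposition 4.2 gives it an exponent of at least $1/4$ whenever $\mathcal M\supset[-1,1]$.

For arbitrary real templates, the proof of Corollary 6.1 still gives $K\ge3D/(D+2)$. This exceeds $2$ when $D\ge5$. In those dimensions the independent-background approximation therefore fails exponentially for templates of any sign.

## 7. Conclusions

For translates of a nonnegative $H^3$ template in white Gaussian noise, the local fit can describe the global fit only up to an error $\exp[-(a_D+o(1))Q^2]$. The bound holds on every fixed search region because it comes from a splitting of the signal peak itself. The difference of two radial eigenfunctions attains it on large regions. For radially decreasing bumps on such regions, the exponent depends only on the spectral kurtosis.

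### 7.1 Scope and open directions

We have determined exponential rates on fixed regions, but not their prefactors. Distant peaks become more numerous as the region grows, and they can dominate at moderate $Q$. Our results are therefore consistent with the simulations of [1].

We have treated only unknown positions. The optimal exponent for location–scale families remains open, as does the corresponding problem for Poisson data.

## Appendix A: The extremal radial profile

We use the notation of Sec. 5, but allow $N\ge1$ to be real. The radial Laplacian is then $\partial_r^2+N\epsilon\,\partial_r$, and $j_1,j_2$ are the first two positive zeros of $J_{(N-1)/2}$. Equations (3) and (4) remain valid.

**Proposition A.1.** *The function $s_*$ is positive on $[0,1)$ and has a zero of order exactly three at $1$. Moreover, $q>0$ on $[0,1)$, $p\to\infty$ as $r\to1$, and (5) holds.*

### A.1 Behaviour at the endpoints

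We have $\phi_1>0$ on $[0,1)$, while $\phi_2$ changes sign once, from negative to positive. The Wronskian $r^N(\phi_1\dot\phi_2-\dot\phi_1\phi_2)$ vanishes at both ends and has derivative $-2\delta r^N\phi_1\phi_2$. It is therefore positive on $(0,1)$.

It follows that $\phi_2/\phi_1$ increases strictly from a negative value to $1$. Hence $s_*>0$ on $[0,1)$, $z>0$ on $(0,1)$, and $|w(0)|<\delta$.

At the origin, $p$ and $z$ are odd and analytic, while $w$ and $g$ are even and analytic, with $g(0)=0$. By (3),
$$
(N+1)q(0)=m-w(0)>0,\qquad (N+1)\dot z(0)=\delta^2-w(0)^2>0 .\tag{9}
$$

At $r=1$, the equation $(\Delta+m)s_*=\delta(\phi_1+\phi_2)$ gives $s_*=\dot s_*=\ddot s_*=0$, and the third derivative equals $-2\delta$. Thus, as $r\to1$,
$$
p\sim\frac3{1-r},\qquad w\sim\frac6{(1-r)^2},\qquad g\sim\frac6{(1-r)^2}.\tag{10}
$$
For the last relation, note that $g$ has a pole of order at most four, and compare leading terms in (4). These asymptotics may be differentiated, since the functions are meromorphic.

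### A.2 A sign principle

**Lemma A.2.** *Let $\dot\varphi=c\varphi+aT$ on $(0,1)$, with $c$ and $a>0$ continuous and $T$ differentiable. Assume that:*

- *$\varphi>0$ near $1$;*
- *either $\varphi>0$ near $0$, or $\varphi\,e^{-\int c}\to0$ at $0$;*
- *$\dot T<0$ at every point where $\varphi\le0$ and $T=0$.*

*Then $\varphi>0$ on $(0,1)$.*

*Proof.* Otherwise $\varphi\,e^{-\int c}$ has a nonpositive interior minimum. Its derivative $aTe^{-\int c}$ vanishes there, so $T=0$ and $\dot T<0$. The derivative then changes from positive to negative, which is impossible at a minimum. ∎

When $c=b$, the weight $e^{-\int c}$ is $s_*^2r^N$. The condition at $0$ then holds for every $\varphi$ that is bounded there.

### A.3 Convexity of $p$

Put
$$
d=q-p\epsilon,\qquad k=p^2-g,\qquad \Theta=\dot g-2\epsilon g .
$$
Steps 1–3 assume that $d\ge0$ on $(0,1)$, and Step 4 removes this assumption. Under it, $p/r$ is nondecreasing, so $q\ge p\epsilon\ge q(0)>0$.

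We shall use
$$
\dot q=2pq-N\epsilon d-z,\qquad \dot d=\dot q-\epsilon d,\qquad \dot z=\frac qp(z-\Theta)+\frac gp(\dot q+z).\tag{11}
$$
For the last identity, substitute $2pw=z+bg-\Theta$, which is (4), into $\dot z=N\epsilon^2g+2wq$.

*Step 1: $g$ and $k$ are positive.* Define
$$
\mathcal D\varphi=\ddot\varphi-(b+2\epsilon)\dot\varphi-2\big[q+(N-1)\epsilon^2\big]\varphi .
$$
Differentiating (4) and using (11), we obtain
$$
\mathcal Dg=-2pz,\qquad \mathcal Dk=2(d^2-qp^2).\tag{12}
$$
By (3) and (9),
$$
d=p^2-(N+1)p\epsilon+m-w\le p^2+w(0)-w<p^2 .
$$
Since also $0\le d<q$, both right sides in (12) are negative. So neither $g$ nor $k$ has a nonpositive interior minimum. Both vanish at $0$ and tend to $+\infty$ at $1$, and hence both are positive.

Their $r^2$ coefficients at the origin are positive too. Otherwise we would have $\varphi=\varphi_4r^4+\cdots$ with $\varphi_4\ge0$, and $\mathcal D\varphi=(2N+6)\varphi_4r^2+\cdots$. But by (9), both right sides in (12) have strictly negative $r^2$ coefficients.

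*Step 2: $\Theta>0$.* The first equation in (12) gives
$$
\dot\Theta=b\Theta+2p^2T_1,\qquad T_1=\frac{(q+2p\epsilon)g}{p^2}-\frac zp .
$$
By (11), $p^2(z/p)^{\textstyle\cdot}=g(\dot q+z)-q\Theta$. Therefore
$$
p^2\dot T_1=2(q+p\epsilon)\Theta-g\Big(z+2\epsilon d+\frac{2qd}{p}\Big).
$$
This is negative wherever $\Theta\le0$. Lemma A.2 and (10) give $\Theta>0$.

*Step 3: $\dot q>0$, and $d/r^2>0$ on $[0,1)$.* Differentiating $\dot q=bq+N\epsilon^2p-z$ gives
$$
\ddot q=b\dot q+T_2,\qquad T_2=2q(q-w)+N\epsilon^2(2d-g),
$$
and then
$$
\dot T_2=2(2q+N\epsilon^2-w)\dot q-2qz-N\epsilon^2(6\epsilon d+\Theta).\tag{13}
$$
Where $T_2=0$, the inequalities $d<q$ and $g>0$ imply $w<q+N\epsilon^2$. So $\dot T_2<0$ wherever $T_2=0$ and $\dot q\le0$. Lemma A.2 gives $\dot q>0$. Since $(rd)^{\textstyle\cdot}=r\dot q$, we obtain $d>0$ on $(0,1)$.

At the origin, $d/r^2$ equals $\ddot q(0)/3\ge0$. If this vanished, then $\dot q=cr^3+O(r^5)$ with $c\ge0$, and $T_2=(N+3)cr^2+O(r^4)$. Equation (13) would give
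$$
2(N+3)c\le2Nc-2q(0)\dot z(0).
$$
By (9), this contradicts $c\ge0$.

*Step 4: continuity in $N$.* The function $s_*/(1-r^2)^3$ is analytic in $r^2$ and positive on $[0,1]$. It depends continuously on $N$, together with its derivatives. Hence $(1-r^2)^2d/r^2$ extends continuously to $(r,N)\in[0,1]\times[1,\infty)$, and it equals $12$ at $r=1$.

The set of $N$ for which this function is positive on $[0,1]$ is open. It is also closed: a limit point has $d\ge0$, and Steps 1–3 then apply.

This set contains $N=2$. Indeed, for that value $s_*\propto r^{-1}\sin(\pi r)(1+\cos\pi r)$, and the product formulas for sine and cosine give
$$
\frac pr=\sum_{j\ \rm odd}\frac6{j^2-r^2}+\sum_{j\ \rm even}\frac2{j^2-r^2},
$$
with both sums over $j\ge1$. The right side has a positive derivative with respect to $r^2$. By connectedness, the conclusions of Steps 1–3 hold for every $N\ge1$.

### A.4 Bounds on $\dot\kappa$

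*Step 5: $\dot\kappa>0$.* By (12),
$$
\ddot k=(b+2\epsilon)\dot k+2qT_3,\qquad T_3=\frac{d^2}{q}+\frac{(N-1)\epsilon^2k}{q}-g .\tag{14}
$$
Consider a point where $\dot k\le0$. There the middle term of $T_3$ has a nonpositive derivative, because $\dot q>0$. Also, by (11),
$$
\Big(\frac{d^2}q\Big)^{\textstyle\cdot}\le\dot q\Big(\frac{2d}q-\frac{d^2}{q^2}\Big)\le\dot q<2pq\le\dot g .
$$
So $\dot T_3<0$ at such a point. Step 1 and (10) show that $\dot k>0$ near both endpoints. Lemma A.2 gives $\dot k>0$ throughout, and hence $\dot\kappa>0$.

*Step 6: $\dot\kappa<q$.* Put $\eta=p-\kappa>0$ and $\xi=p/\kappa>1$. Step 1 and (10) show that $\dot\eta>0$ near both endpoints. Substituting $k=\kappa^2$ in (14) gives
$$
\ddot\kappa=b\dot\kappa+N\epsilon^2\kappa+\frac{d^2-qg-(\dot\kappa-\epsilon\kappa)^2}{\kappa}.
$$
Subtract this from $\ddot p=bq+N\epsilon^2p-z$, using $\dot\kappa-\epsilon\kappa=d+\epsilon\eta-\dot\eta$. The result is
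$$
\ddot\eta=\Big(b+\frac{\dot\eta-2d-2\epsilon\eta}{\kappa}\Big)\dot\eta+T_4,\qquad T_4=\eta E-z,
$$
where
$$
E=(N+\xi-1)\epsilon^2+q(1+\xi)+\frac{2\epsilon d}{\kappa}.
$$

Consider a point where $\dot\eta\le0$ and $T_4=0$. There
$$
\dot\kappa\ge q,\qquad \dot\xi\le-\frac{q(\xi-1)}\kappa,\qquad \dot g\le2q\eta,\qquad z\ge\eta q(1+\xi)=q\kappa(\xi^2-1).
$$
Discarding nonpositive terms in $\dot E$ gives
$$
\dot E\le\dot q\Big(1+\xi+\frac{2\epsilon}\kappa\Big)-\frac{q^2(\xi-1)}{\kappa}.
$$
The last identity of (11), with $g/p=\eta(1+1/\xi)$, gives
$$
\frac{\dot z}{\eta}\ge\frac{q^2(\xi-1)}{\xi\kappa}+\Big(1+\frac1\xi\Big)(\dot q+z+2q\epsilon).
$$
Since $\dot T_4\le\eta\dot E-\dot z$, we obtain
$$
\frac{\dot T_4}{\eta}\le\dot q\Big(\xi-\frac1\xi+\frac{2\epsilon}\kappa\Big)-\frac{q^2(\xi^2-1)}{\xi\kappa}-\Big(1+\frac1\xi\Big)(z+2q\epsilon).
$$
Now insert the bounds
$$
z\ge q\kappa(\xi^2-1),\qquad \dot q\le2pq-z\le q\kappa(1+2\xi-\xi^2),\qquad q\ge\xi\kappa\epsilon .
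$$
Collecting the terms in $\kappa$ and in $\epsilon$ yields
$$
\frac{\dot T_4}{q\eta}\le-(\xi-1)^2\Big[(\xi+1)\kappa+\Big(3+\frac2\xi\Big)\epsilon\Big]<0 .
$$
Lemma A.2 gives $\dot\eta>0$, that is, $\dot\kappa<q$. This completes the proof of Proposition A.1. ∎
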